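# On the Limits of Overlap as a Safeguard Against Memorization in Graph Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Chanpuriya, Musco, Sotiropoulos and Tsourakakis classify graph generative models as edge independent, node independent, or fully dependent. For each class they bound triangle counts in terms of *overlap*, the expected fraction of edges shared by two samples. Such bounds say that fidelity to an input graph forces overlap. We determine how far this principle extends when fidelity means reproducing the input itself, up to relabeling. Consider a sparse random input of growing average degree, and models with vanishing overlap whose expected edge count is at most that of the input. The largest fraction of input edges that a sample can reproduce tends to $0$ for edge independent models, to $1$ for fully dependent models, and to exactly
$$1-e^{2-2\sqrt2}=0.5632\ldots$$
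for node independent models. A simple model on at most $\sqrt2\,n$ nodes attains this value for every $n$-node input of maximum degree $o(n)$. The matching impossibility result allows any number of nodes and arbitrary embeddings. We also prove a bound at every level of overlap, which shows that near-exact copying by a node independent model forces overlap near $1$.

## 1 Introduction

Generative models of networks are often trained on a single graph, and their samples stand in for it in benchmarks, statistical tests and data releases. The samples should resemble the input without copying it. A common check for copying is the following quantity of Chanpuriya et al. (2021, 2023).

**Definition 1 (Overlap).** Let $\mathcal A$ be a distribution over simple graphs on the node set $[N]$, and let $P_{ij}$ be the probability of the edge $ij$. Then
$$\mathrm{Vol}(\mathcal A)=\sum_{i<j}P_{ij},\qquad \mathrm{Ov}(\mathcal A)=\frac{\sum_{i<j}P_{ij}^2}{\mathrm{Vol}(\mathcal A)}.$$

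Chanpuriya et al. (2023) study edge independent (EI), node independent (NI) and fully dependent (FD) models. They show that these have $O(N^3\mathrm{Ov}^3)$, $O(N^3\mathrm{Ov}^{3/2})$ and $O(N^3\mathrm{Ov})$ expected triangles, respectively. One would like a stronger conclusion: any model that is faithful to a given sparse input must have substantial overlap.

Above the EI level, triangle counts cannot give this. Let the input $G$ have $n$ nodes and $m$ edges. Let each of $n$ model nodes choose a uniform node of $G$, and join two model nodes when their choices are adjacent. This NI model is the empirical graphon bootstrap (Green and Shalizi, 2022). Its overlap is $2m/n^2$, the least possible at its volume. Yet for each fixed $k$, its expected number of $k$-cliques is $1-O(1/n)$ times that of $G$.

We therefore ask the model to reproduce the graph itself.

**Definition 2 (Recall).** An *alignment* of $G$ to a graph $\Gamma$ is an injective map $\phi$ from a subset of the nodes of $G$ to those of $\Gamma$. It *preserves* an edge $uv$ of $G$ if $\phi(u)\phi(v)$ is an edge of $\Gamma$. Let $\mathrm{rec}(\Gamma)$ be the largest fraction of the $m$ edges preserved by an alignment, and set
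$$\mathrm{Rec}(\mathcal A)=\mathbb E_{A\sim\mathcal A}[\mathrm{rec}(A)].$$
A model is *admissible* if $0<\mathrm{Vol}(\mathcal A)\le m$.

When the volume is $m$, the quantity $2m(1-\mathrm{Rec})$ is the expected edit distance to $G$, up to relabeling and isolated nodes. We leave $N$ unrestricted. Taking $N>n$ is the same as padding the input with isolated nodes.

**Contributions.**

- We construct an admissible NI model with overlap $o(1)$ and recall at least $1-e^{2-2\sqrt2}-o(1)$, for every input of maximum degree $o(n)$. Thus vanishing overlap is compatible with copying more than half of the input.
- We prove that this constant is optimal for all inputs satisfying pseudorandomness conditions that hold for sparse random graphs. Any larger recall forces overlap bounded away from zero.
- For the same inputs we bound recall at every overlap. For example, an NI model with recall $0.9$ needs overlap at least $0.63-o(1)$. Recall separates all three levels of the hierarchy on a single sparse input (Table 1).

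| Model | Best recall as $\mathrm{Ov}\to0$ | Upper bound at overlap $\omega$ |
|---|---|---|
| Edge independent | $0$ | $\sqrt\omega$ (tight) |
| Node independent | $1-e^{2-2\sqrt2}$ | $(\sqrt\omega+\sqrt{3+\omega})/3$ |
| Fully dependent | $1$ | $1$ (tight) |

*Table 1: Recall of admissible models, up to $o(1)$, for an input drawn from $G(n,p)$ with $np\to\infty$ and $p\to0$.*

## 2 Related Work

Chanpuriya et al. (2021) introduced trade-offs between overlap and subgraph counts for EI models. They remark that for other models, overlap should be adapted to account for permutations of the nodes. Their later paper (Chanpuriya et al., 2023), which is the closest work to ours, keeps the labeled definition and introduces the hierarchy. Our results measure how much copying that definition misses at each level. Bu et al. (2024) raise subgraph densities by correlating edges while fixing their marginals, and hence the overlap.

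In practice, low edge overlap is used as evidence against memorization or reverse engineering (Ji et al., 2021; Tüzen et al., 2026). Jamadandi and Keriven (2026) show experimentally that a diffusion model can pass this check and still restore its training graph from a corrupted copy. We study what is present in unconditional samples.

Edit distance and maximum common subgraphs have been studied for independent random graphs (Bollobás and Riordan, 2008; Ding et al., 2024; Zhu, 2027). In our problem the law of the second graph is designed with full knowledge of the first.

Our proofs borrow several ideas. The rigidity condition below is a form of robust asymmetry (Kim et al., 2002; O'Donnell et al., 2014; see also Vassaux, 2026). We decouple an alignment by revealing it on a random sample, in the spirit of exhaustive sampling (Arora et al., 1999) and correlation rounding (Barak et al., 2011). The resulting constraints are those of Border (1991) for reduced-form auctions. We analyze them using the greedy vectors of Edmonds (1970) and a majorization viewpoint like that of Hart and Reny (2015).

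## 3 Recall Across the Hierarchy

The input $G$ has node set $[n]$, edge set $E$, average degree $d=2m/n$ and maximum degree $D$. We write $\operatorname{avg}_{uv}$ for the average over its $2m$ ordered edges, and $\operatorname{avg}_u$ for the average over its nodes. Our constructions apply to all inputs. Our upper bounds apply to the following class.

**Definition 3 (Generic Input).** For $\gamma\in(0,1)$, the graph $G$ is *$\gamma$-generic* if:

1. *(Degree)* $d\ge1/\gamma$.
2. *(Mixing)* For all $f,f':[n]\to[0,1]$, we have $|\operatorname{avg}_{uv}f(u)f'(v)-\operatorname{avg}_uf(u)\cdot\operatorname{avg}_vf'(v)|\le\gamma$.
3. *(Rigidity)* For every permutation $\sigma$ of $[n]$, at most $\gamma m$ edges $uv$ satisfy both $\sigma(u)\sigma(v)\in E$ and $(\sigma(u),\sigma(v))\ne(u,v)$.

**Lemma 1.** *For every $\gamma$ there is a $C$ such that, if $C/n\le p\le1/C$, then $G(n,p)$ is $\gamma$-generic with probability tending to $1$.*

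The proof is in Appendix A.1. Below, $o_\gamma(1)$ denotes a quantity that depends only on $\gamma$ and tends to $0$ with $\gamma$. In particular, it does not depend on $G$, $N$ or the model.

### 3.1 Edge Independent (EI) Model

An EI model includes each edge $ij$ independently with probability $P_{ij}$.

**Theorem 1.** *If $G$ is $\gamma$-generic, every admissible EI model satisfies $\mathrm{Rec}(\mathcal A)\le\sqrt{\mathrm{Ov}(\mathcal A)}+o_\gamma(1)$.*

The linear baseline of Chanpuriya et al. (2021) shows that this is tight. Let $p_0=m/\binom n2$ and $P_{uv}=\alpha\mathbf 1_{uv\in E}+(1-\alpha)p_0$, with $\alpha\in[0,1]$. The volume is $m$, the overlap is $\alpha^2+(1-\alpha^2)p_0$, and the recall is at least $\alpha$.

### 3.2 Fully Dependent (FD) Model

An FD model is an arbitrary distribution over graphs. A uniformly random relabeling of $G$ has volume $m$, overlap $p_0$ and recall $1$. Hence overlap places no limit on recall at this level.

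### 3.3 Node Independent (NI) Model

An NI model draws independent embeddings $x_1,\dots,x_N$, which may have different laws. It then includes each edge $ij$ independently with probability $W(x_i,x_j)$, for a symmetric function $W$. Our main result is the following.

**Theorem 2.** *If $G$ is $\gamma$-generic, every admissible NI model with overlap $\omega$ satisfies both*
$$\mathrm{Rec}(\mathcal A)\le 1-e^{2-2\sqrt2}+6\,\omega^{1/4}+o_\gamma(1) \tag{1}$$
*and*
$$\mathrm{Rec}(\mathcal A)\le\frac{\sqrt\omega+\sqrt{3+\omega}}{3}+o_\gamma(1). \tag{2}$$

The model of Section 5 attains the constant in (1).

**Theorem 3.** *For every graph $G$ with $n\ge3$ and $m\ge1$, and every $\alpha\in[0,1]$, there is an admissible NI model on at most $\sqrt2\,n$ nodes with*
$$\mathrm{Ov}(\mathcal A)\le\alpha^2+O(D/n),\qquad \mathrm{Rec}(\mathcal A)\ge1-(1-\alpha)\,e^{2-2\sqrt{2-\alpha}}-O(1/n).$$

If $np\to\infty$ and $p\to0$, then with high probability $G(n,p)$ is $o(1)$-generic and has $D=o(n)$. Taking $\alpha=0$ shows that $1-e^{2-2\sqrt2}$ is exactly the largest limiting recall at vanishing overlap.

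## 4 Proof of Main Results

The difficulty in the upper bounds is that the alignment is chosen after the whole sample is seen. Moreover, the embeddings need not refer to nodes of $G$ in any visible way. We first use rigidity to give each node of $G$ a short list of possible images.

### 4.1 Theoretical Preliminaries

**Lemma 2 (Short Lists).** *Let $G$ be $\gamma$-generic, let $k$ be a positive integer and $\varepsilon>0$, and let $\Gamma$ be a graph with at most $k\varepsilon m$ edges. There are sets $C_u\subseteq V(\Gamma)$ for $u\in[n]$, and functions $B_{uv}:V(\Gamma)^2\to\{0,1\}$ for the ordered edges of $G$, with the following properties.*

*(a) Each $C_u$ has at most $k$ elements, and each vertex of $\Gamma$ lies in at most $k$ of these sets.*

*(b) $B_{uv}$ is supported on adjacent pairs in $C_u\times C_v$, and $B_{uv}(c,c')=B_{vu}(c',c)$. For each $(c,c')$, at most one ordered edge has $B_{uv}(c,c')=1$.*

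*(c) For every alignment $\phi$ to $\Gamma$, all but at most $(\varepsilon+k\gamma)m$ of the preserved edges satisfy $B_{uv}(\phi(u),\phi(v))=1$.*

*Proof.* Say that an alignment *covers* the images of the edges it preserves. Choose alignments $\phi_1,\phi_2,\dots$ for as long as some alignment covers at least $\varepsilon m$ edges not yet covered. This stops after at most $k$ steps. Let $C_u$ be the set of images $\phi_l(u)$. Set $B_{uv}(c,c')=1$ when $cc'$ is covered and the first alignment covering it maps $(u,v)$ to $(c,c')$. Properties (a) and (b) follow from injectivity.

Now take any $\phi$. Fewer than $\varepsilon m$ of its preserved edges land on uncovered edges. Suppose $uv$ lands on an edge first covered by $\phi_l$. Then $\phi_l^{-1}\circ\phi$, extended to a permutation of $[n]$, maps $uv$ to an edge of $G$. By rigidity it fixes both $u$ and $v$, with at most $\gamma m$ exceptions for each $l$. This proves (c). ∎

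We also use a standard maximal inequality. Let $Z$ be a centered function of independent variables, where changing variable $i$ changes $Z$ by at most $b_i$, and $\sum_i b_i^2\le V$. Then $\mathbb Ee^{tZ}\le e^{t^2V/8}$ (McDiarmid, 1989). Consequently, any $J$ such functions satisfy
$$\mathbb E\max_{l\le J}Z_l\le\sqrt{\tfrac12V\ln J}. \tag{3}$$

### 4.2 Proofs of Recall Bounds

In both proofs, $\omega=\mathrm{Ov}(\mathcal A)$, and $M$ is an integer that tends to infinity sufficiently slowly as $\gamma\to0$.

**Edge independent.**

*Proof of Theorem 1.* Draw $M$ independent samples. Let $\Gamma$ be their union and $q_{ij}$ the fraction of them containing $ij$. Given $q$, the first sample has independent edges with probabilities $q_{ij}$.

Except with probability $1/M$, the union has at most $M^2m$ edges. In that case apply Lemma 2 with $\varepsilon=1/M$ and $k=M^3$. Restricting an alignment to those $u$ with $\phi(u)\in C_u$ loses at most $(\varepsilon+k\gamma)m$ edges. There are at most $(k+1)^n$ restricted alignments. For each of them, the number of preserved edges is a sum of at most $m$ independent indicators. By Cauchy–Schwarz its mean is at most $(m\sum_{i<j}q_{ij}^2)^{1/2}$.

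Apply (3), and then average over $q$ using $\mathbb Eq_{ij}^2\le P_{ij}^2+P_{ij}/M$. Since $n/(2m)\le\gamma$, we obtain
$$\mathrm{Rec}(\mathcal A)\le\sqrt{\omega+1/M}+\sqrt{\gamma\ln(k+1)}+2/M+k\gamma.\qquad∎$$

**Node independent.** We first reduce to finitely many embeddings per node. Draw $M$ independent copies $x_i^1,\dots,x_i^M$ of each embedding. Form a graph $\Gamma$ on $[N]\times[M]$ by joining $(i,a)$ and $(j,b)$, for $i\ne j$, independently with probability $W(x_i^a,x_j^b)$. Call $F_i=\{i\}\times[M]$ a *fiber*. Let $X$ consist of one uniform vertex from each fiber, chosen independently. Then the induced graph $\Gamma[X]$ has law $\mathcal A$.

Let $q_{ij}$ be the edge density between $F_i$ and $F_j$, and set
$$\nu=\frac1m\sum_{i<j}q_{ij},\qquad\Omega=\frac1m\sum_{i<j}q_{ij}^2.$$
Vertex-disjoint edges of $\Gamma$ are independent, so $\mathbb Eq_{ij}^2\le P_{ij}^2+2P_{ij}/M$. Hence
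$$\mathbb E\nu\le1,\qquad\mathbb E\Omega\le\omega+2/M,\qquad\Pr[\nu>M]\le1/M. \tag{4}$$

Fix a graph $\Gamma$ with $\nu\le M$, and apply Lemma 2 with $\varepsilon=1/M$ and $k=M^4$. Integrals over vertices use the measure $\mu$ that gives each vertex mass $1/M$. Put $b_{uv}(i,j)=\iint_{F_i\times F_j}B_{uv}$. Property (b) gives
$$\operatorname{avg}_{uv}\iint B_{uv}\le\nu,\qquad\operatorname{avg}_{uv}\sum_{i,j}b_{uv}(i,j)^2\le\Omega. \tag{5}$$

Call a function $r:V(\Gamma)\to[0,\infty)$ *feasible* if it satisfies Border's inequalities:
$$\int_Tr\le h(T):=\Pr[X\cap T\ne\emptyset]=1-\prod_i\bigl(1-\mu(T\cap F_i)\bigr)\quad\text{for all }T\subseteq V(\Gamma).$$
This implies $r\le1$ and $\int r\le1$. One should think of $r(c)$ as the probability that a given node of $G$ is mapped to $c$, conditional on $c\in X$.

We need four lemmas, proved in Appendix A. The first replaces the optimal alignment by one feasible function for each node of $G$.

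**Lemma 3 (Decoupling).** *There are feasible $r_1,\dots,r_n$ such that*
$$\mathbb E_X[\mathrm{rec}(\Gamma[X])]\le Q+\frac1M+C_M\gamma^{1/4},\qquad Q:=\operatorname{avg}_{uv}\iint B_{uv}(c,c')\,r_u(c)\,r_v(c'),$$
*where $C_M$ depends only on $M$.*

**Lemma 4 (Second Moment).** *Every feasible $r$ satisfies $2\int r^2\le1+\sum_i\bigl(\int_{F_i}r\bigr)^2$.*

These two lemmas suffice for (2). For the sharp constant, define
$$\lambda=\sqrt2-1,\qquad\kappa=e^{-2\lambda},\qquad\theta=\kappa/\sqrt2,\qquad L=\ln(1/\theta).$$
Fix $\eta\in(0,1)$. A fiber $F_i$ is *heavy* for a feasible $r$ if $\mu\{c\in F_i:r(c)>\theta\}>\eta$. Since $\int r\le1$, there are at most $1/(\theta\eta)$ heavy fibers.

**Lemma 5 (Domination).** *Let $r$ be feasible and let $H$ be the union of its heavy fibers. There is a random variable $\ell\in[0,L]$ such that, for all $z\ge\theta$,*
$$\int_{H^c}\bigl((1-\eta)r-z\bigr)_+\le\mathbb E\int_0^\ell(e^{-x}-z)_+\,dx,\qquad\int_H\bigl((1-\eta)r-z\bigr)_+\le\mathbb E(e^{-\ell}-z)_+.$$

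**Lemma 6 (Extremal Value).** *Let $g(x)=(e^{-x}-\theta)_+$ and*
$$K(\ell,\ell')=\int_0^\ell\!\!\int_0^{\ell'}g(x+y)\,dy\,dx+\int_0^\ell g(x+\ell')\,dx+\int_0^{\ell'}g(\ell+y)\,dy.$$
*If $\ell_1,\dots,\ell_n\in[0,L]$ are independent, then $\operatorname{avg}_{uv}\mathbb EK(\ell_u,\ell_v)\le1-\kappa-\theta+3\gamma$.*

*Proof of Theorem 2, inequality (1).* Take $r_u$ from Lemma 3. Let $H_u$ and $\ell_u$ be given by Lemma 5, with the $\ell_u$ independent. Write $f_{uv}(c,c')=(1-\eta)^2r_u(c)r_v(c')$.

On $H_u\times H_v$ we use $B_{uv}f_{uv}\le B_{uv}$. This set consists of at most $(\theta\eta)^{-2}$ pairs of fibers. By Cauchy–Schwarz and (5),
$$\operatorname{avg}_{uv}\iint_{H_u\times H_v}B_{uv}\le\frac{\sqrt\Omega}{\theta\eta}.$$

Elsewhere we use $B_{uv}f_{uv}\le\theta B_{uv}+(f_{uv}-\theta)_+$. For $y\in(0,1]$ we have $(ay-\theta)_+=y(a-\theta/y)_+$, and $\theta/y\ge\theta$. So Lemma 5 applies to one variable and then to the other. The regions $H_u^c\times H_v^c$, $H_u^c\times H_v$ and $H_u\times H_v^c$ give the three terms of $K$:
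$$\iint_{(H_u\times H_v)^c}(f_{uv}-\theta)_+\le\mathbb EK(\ell_u,\ell_v).$$

Since $Q\le1$, we have $Q\le(1-\eta)^2Q+2\eta$. Lemma 6 and (5) now give
$$Q\le\theta\nu+(1-\kappa-\theta)+\frac{\sqrt\Omega}{\theta\eta}+2\eta+3\gamma.$$
All terms on the right are nonnegative. Average over $\Gamma$ using (4) and Lemma 3, charging at most $1/M$ for the event $\nu>M$. Choose $\eta=(\omega+2/M)^{1/4}$; if this is at least $1$, then (1) is trivial for large $M$. Since $2+1/\theta<6$, inequality (1) follows. ∎

*Proof of Theorem 2, inequality (2).* Regard $B$ and $R_{uv}(c,c')=r_u(c)r_v(c')$ as vectors, with the inner product defined by $\operatorname{avg}_{uv}\iint$. Then $Q=\langle B,R\rangle$. Let $\Pi$ be the orthogonal projection that averages over each $F_i\times F_j$, separately for each $uv$. Put $a=\|\Pi B\|$. By (5), $a^2\le\Omega$ and $\|B-\Pi B\|^2\le\nu-a^2$.

Let $s_u=\int r_u^2$ and $t_u=\sum_i(\int_{F_i}r_u)^2$, so that $0\le t_u\le s_u\le1$. Let $s$ and $t$ be their averages over $u$. By mixing,
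$$\|\Pi R\|^2=\operatorname{avg}_{uv}t_ut_v\le t^2+\gamma,\qquad\|R-\Pi R\|^2=\operatorname{avg}_{uv}(s_us_v-t_ut_v)\le s^2-t^2+2\gamma.$$
Lemma 4 gives $s\le(1+t)/2$, and hence $s^2-t^2\le\frac34\bigl(\frac49-(t-\frac13)^2\bigr)$. Using Cauchy–Schwarz in each of the first two steps,
$$\begin{aligned}
Q-3\sqrt{\nu\gamma}&\le\frac a3+a\Bigl(t-\frac13\Bigr)+\sqrt{\tfrac34(\nu-a^2)}\,\sqrt{\tfrac49-\bigl(t-\tfrac13\bigr)^2}\\
&\le\frac a3+\frac23\sqrt{a^2+\tfrac34(\nu-a^2)}\;\le\;\frac{\sqrt\Omega+\sqrt{3\nu+\Omega}}3.
\end{aligned}$$
The resulting bound on $Q$ is concave and increasing in $(\nu,\Omega)$. Averaging over $\Gamma$ as before proves (2). ∎

## 5 A Generative Model Attaining the Bound

A pair of nodes has small edge probability as soon as one of its endpoints has a random identity. So we can keep a fixed copy of every input node, provided that we seldom join two fixed copies. The fixed copies then stand in for the identities that no random node has chosen.

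> **Algorithm 1.** Input: a graph $G$ and a parameter $\alpha\in[0,1]$.
> 1. For each $u\in[n]$, create a *fixed* node with identity $u$.
> 2. Create $J=\lfloor(\sqrt{2-\alpha}-1)n\rfloor$ *free* nodes with independent uniform identities in $[n]$.
> 3. Consider each pair of nodes whose identities are adjacent in $G$. If both are fixed, join them independently with probability $\alpha$. Otherwise, join them.

*Proof of Theorem 3.* The model is NI, with a node's type and identity as its embedding. Its volume is
$$m\Bigl(\alpha+\frac{2J}n+\frac{J(J-1)}{n^2}\Bigr).$$
By the choice of $J$, this is positive and lies between $(1-O(1/n))m$ and $m$. Pairs of fixed nodes contribute $\alpha^2m$ to $\sum P_{ij}^2$. Every other pair has $P_{ij}\le D/n$. This gives the overlap bound.

Map each $u$ to a free node with identity $u$ if there is one, and otherwise to its fixed node. An edge $uv$ is lost only if no free node chooses $u$ or $v$, and the two fixed nodes are not joined. This has probability
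$$(1-\alpha)(1-2/n)^J\le(1-\alpha)e^{2-2\sqrt{2-\alpha}}+O(1/n).\qquad∎$$

**Exactly $n$ nodes.** Much of the effect survives without extra nodes. For a set $U\subseteq[n]$, keep fixed nodes only for the identities outside $U$, and use $|U|$ free nodes with uniform identities in $U$. Run Step 3 with $\alpha=0$. The volume is at most $m$, and the overlap is at most $D/|U|$.

Let $s=e/(e+1)$ and $c=1-1/e$. Averaged over all sets $U$ of size $\lceil sn\rceil$, the recall is at least
$$2s(1-s)c+s^2c^2-o(1)=\frac{e-1}{e+1}-o(1).$$
So some fixed $U$ gives recall at least $0.462-o(1)$.

**Non-generic inputs.** Suppose $G$ is bipartite with equal sides and $D=o(n)$. Taking $U$ to be one side gives vanishing overlap and recall at least $1-1/e>0.63$. Hence Theorem 2 cannot hold without a hypothesis on the input.

## 6 Conclusion

On generic sparse inputs, fidelity forces overlap in a node independent model precisely when the model reproduces more than a $1-e^{2-2\sqrt2}$ fraction of the input's edges. The corresponding threshold is $0$ for edge independent models, and no level of fidelity forces overlap in fully dependent models.

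Two quantities remain undetermined. For a fixed overlap strictly between $0$ and $1$, Theorems 2 and 3 leave a gap, which is numerically below $0.09$. For models restricted to exactly $n$ nodes, we only place the threshold between $(e-1)/(e+1)$ and $1-e^{2-2\sqrt2}$.

## A Deferred Proofs

### A.1 Proof of Lemma 1

Take $C$ large in terms of $\gamma$. With high probability $2m=(1+o(1))n^2p$, which gives the degree condition.

By bilinearity, it suffices to check mixing for the indicators of sets $U,U'$. The number of ordered edges in $U\times U'$ is a sum of independent terms in $[0,2]$. Its mean is $p|U||U'|+O(np)$ and its variance is at most $2n^2p$. By Bernstein's inequality, a deviation above $\gamma n^2p/2$ has probability at most $2e^{-\gamma^2n^2p/20}$. A union bound over the $4^n$ choices proves mixing.

For rigidity, fix $\sigma$. At most $n/2$ edges have their endpoints swapped by $\sigma$. Consider the remaining unordered pairs $f$ with $\sigma f\ne f$. The arcs $(f,\sigma f)$ form disjoint cycles, so they split into three matchings. Within one matching, the number of arcs with both $f$ and $\sigma f$ in $E$ is binomial, with mean at most $n^2p^2/2$. It reaches $\gamma n^2p/20$ with probability at most
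$$(10ep/\gamma)^{\gamma n^2p/20}.$$

For large $n$ this is at most $n^{-2n}$. Indeed, if $p\le n^{-1/2}$, the base is at most $n^{-1/3}$ and the exponent is at least $\gamma Cn/20$. Otherwise the base is at most $1/e$ and the exponent is at least $\gamma n^{3/2}/20$. By a union bound, with high probability every $\sigma$ has at most $3\gamma n^2p/20+n/2\le\gamma m$ exceptional edges. ∎

### A.2 Proof of Lemma 3

For families $y=(y_u)$ and $z=(z_u)$, with $y_u$ and $z_u$ supported on $C_u$, write
$$[y,z]=\operatorname{avg}_{uv}\sum_{c,c'}B_{uv}(c,c')\,y_u(c)\,z_v(c').$$
For each $X$, fix an optimal alignment $\phi$ to $\Gamma[X]$. Let $I_u(c)=1$ if $\phi(u)=c\in C_u$, and $I_u(c)=0$ otherwise. By Lemma 2(c),
$$\mathrm{rec}(\Gamma[X])\le[I,I]+1/M+k\gamma. \tag{6}$$

**Revealing a sample.** Let $\beta=\sqrt\gamma$. Independently of $X$, put each $v\in[n]$ in a set $S$ independently with probability $\beta$. Let $\mathcal F$ record $S$ and $(I_v)_{v\in S}$. Define
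$$\hat I_v=\beta^{-1}\mathbf 1_{v\in S}\,I_v,\qquad y=\mathbb E[I\mid\mathcal F].$$
For every family $z$ with entries in $[0,1]$,
$$|[z,I-\hat I]|\le Z:=\frac1{2m}\sum_u\sum_{c\in C_u}\Bigl|\sum_{v\sim u}\bigl(1-\beta^{-1}\mathbf 1_{v\in S}\bigr)\sum_{c'}B_{uv}(c,c')I_v(c')\Bigr|.$$
Given $X$, the sum over $v$ is centered and has variance at most $\deg(u)/\beta$. Therefore $\mathbb EZ\le k/\sqrt{\beta d}\le k\gamma^{1/4}$. Both $\hat I$ and $y$ are determined by $\mathcal F$, so
$$\mathbb E[I,I]\le\mathbb E[I,\hat I]+\mathbb EZ=\mathbb E[y,\hat I]+\mathbb EZ\le\mathbb E[y,I]+2\mathbb EZ=\mathbb E[y,y]+2\mathbb EZ. \tag{7}$$

**Restoring feasibility.** Write $y_u(T)=\sum_{c\in T}y_u(c)$, and let
$$\xi_u=\max_{T\subseteq C_u}\bigl(y_u(T)-h(T)\bigr)\in[0,1].$$
Let $T_u$ be a maximizer, chosen as a function of $\mathcal F$. Since $\phi$ takes values in $X$,
$$\mathbb E\sum_u\xi_u=\mathbb E\sum_u\bigl(I_u(T_u)-h(T_u)\bigr)\le\mathbb E\sum_u\bigl(\mathbf 1_{X\cap T_u\ne\emptyset}-h(T_u)\bigr).$$

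Given $S$, the family $(T_u)$ takes at most $(k+1)^{|S|}$ values. For each fixed value, the last sum is a centered function of $X$. Changing the vertex chosen from $F_i$ changes it by at most $b_i=|\{u:C_u\cap F_i\ne\emptyset\}|$. By Lemma 2(a), $b_i\le kM$ and $\sum_ib_i\le kn$, so $\sum_ib_i^2\le k^2Mn$. Inequality (3) and $\mathbb E|S|=\beta n$ give
$$\mathbb E\operatorname{avg}_u\xi_u\le k\sqrt{M\beta\ln(k+1)}. \tag{8}$$

Set $y'_u(c)=(y_u(c)-\xi_u)_+$ and $r_u=My'_u$. To check feasibility, take any $T$ and let $T'$ be the part of $T$ on which $y'_u>0$. If $T'$ is nonempty, then
$$\int_Tr_u\le y_u(T')-\xi_u\le h(T')\le h(T).$$
If $T'$ is empty, the integral is zero. Next, $\|y_u\|_1\le1$ and $\|y_u-y'_u\|_1\le k\xi_u$, so mixing gives
$$[y,y]-[y',y']\le2k\operatorname{avg}_{uv}\xi_u\le2k(\operatorname{avg}_u\xi_u+\gamma).$$
Combine this with (6)–(8), and fix an outcome of $\mathcal F$ for which $Q=[y',y']$ is at least its mean. ∎

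### A.3 Proof of Lemma 4

Number each fiber so that $r(i,1)\ge\dots\ge r(i,M)$, and put $w(i,a)=(2(M-a)+1)/M$. For independent uniform $c,c'\in F_i$,
$$2\int_{F_i}r^2-\Bigl(\int_{F_i}r\Bigr)^2=\mathbb E\bigl[r(c)^2+r(c')^2-r(c)r(c')\bigr]\le\mathbb E\bigl[\max\{r(c),r(c')\}^2\bigr]=\int_{F_i}wr^2.$$
It remains to show that $\int wr^2\le1$.

List all vertices in nonincreasing order of $wr$, consistently with the order inside each fiber. For $c=(i,a)$ with set of predecessors $T$, put
$$\rho(c)=M\bigl(h(T\cup\{c\})-h(T)\bigr)=\prod_{j\ne i}\bigl(1-\mu(T\cap F_j)\bigr).$$
Then
$$\frac{w(c)\rho(c)^2}M=(1-h(T))^2-(1-h(T\cup\{c\}))^2,$$
so $\int w\rho^2=1$ by telescoping. On every initial segment $T$ of the list, feasibility gives $\int_Tr\le h(T)=\int_T\rho$. Since $wr$ is nonnegative and nonincreasing along the list, summation by parts and Cauchy–Schwarz give
$$\int wr^2\le\int wr\rho\le\Bigl(\int wr^2\Bigr)^{1/2}.\qquad∎$$

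### A.4 Proof of Lemma 5

Consider a flow network in which each possible set $X$ supplies its probability and may send it to any of its vertices. Vertex $c$ demands $r(c)/M$. Feasibility is exactly the cut condition for meeting all demands. By max-flow min-cut, there is a randomized rule that selects at most one vertex of $X$, and selects $c$ with probability $r(c)/M$.

Condition on $X_H=X\cap H$. For a heavy fiber $F_i$, let $\tau_i$ be the conditional probability of selecting a vertex in $F_i$. Let $\tau=\sum_i\tau_i$ and $\ell=\min\{L,\ln(1/\tau)\}$.

**Heavy fibers.** For $c$ in a heavy fiber $F_i$, we have $r(c)=\mathbb E[\tau_i\mid c\in X]$. By Jensen's inequality,
$$\int_H(r-z)_+\le\mathbb E\sum_i(\tau_i-z)_+\le\mathbb E(\tau-z)_+\le\mathbb E(e^{-\ell}-z)_+.$$
This implies the second claim.

**Other fibers.** Only the set $U=\{c\notin H:r(c)>\theta\}$ contributes to the first claim. For $c\in U$, let $\tilde r(c)=M\Pr[c\text{ is selected}\mid X_H]$, so that $\mathbb E\tilde r=r$. The choices outside $H$ are independent of $X_H$. Hence every $T\subseteq U$ satisfies
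$$\int_T\tilde r\le\min\{1-\tau,\,h(T)\}.$$
Each fiber meets $U$ in measure at most $\eta$, and $1-a\ge e^{-a/(1-\eta)}$ for $0\le a\le\eta$. Therefore
$$(1-\eta)h(T)\le\int_0^{\mu(T)}e^{-x/(1-\eta)}\,dx\le1-e^{-\mu(T)}.$$

Take $T=\{c\in U:(1-\eta)\tilde r(c)>z\}$ and $x_0=\min\{\mu(T),\ln(1/\tau)\}$. Then
$$\int_U\bigl((1-\eta)\tilde r-z\bigr)_+\le1-e^{-x_0}-z\mu(T)\le\int_0^{x_0}(e^{-x}-z)\,dx\le\int_0^\ell(e^{-x}-z)_+\,dx.$$
The last step uses $e^{-x}\le\theta\le z$ for $x\ge L$. Taking expectations and applying Jensen's inequality proves the first claim. ∎

### A.5 Proof of Lemma 6

**Reduction to identical distributions.** Write $g(x+\ell')=g(x)+\int_0^{\ell'}g'(x+y)\,dy$, and likewise for $g(\ell+y)$. With $\psi(x)=-g(x)-2g'(x)=(e^{-x}+\theta)\mathbf 1_{x<L}$, this gives
$$K(\ell,\ell')=\int_0^\ell g+\int_0^{\ell'}g-\int_0^\ell\!\!\int_0^{\ell'}\psi(x+y)\,dy\,dx. \tag{9}$$
Put $S_u(x)=\Pr[\ell_u>x]$. Integrating over $x,y\ge0$,
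$$\mathbb EK(\ell_u,\ell_v)=\int gS_u+\int gS_v-\iint\psi(x+y)S_u(x)S_v(y).$$
Apply mixing for each $x$ and $y$. Since $\int g\le1$ and $\iint\psi\le(1+\theta)L^2/2<1$, we get
$$\operatorname{avg}_{uv}\mathbb EK(\ell_u,\ell_v)\le\mathbb EK(\ell,\ell')+3\gamma,$$
where $\ell,\ell'$ are independent with common tail function $\operatorname{avg}_uS_u$. It remains to show that $\mathbb EK(\ell,\ell')\le1-\kappa-\theta$.

**Expansion around the optimum.** Let $\chi(x)=e^{-x}-1+x$ and $w=(\ell+\ell'-L)_+\in[0,L]$. In (9), integrate $e^{-x-y}+\theta$ over the whole rectangle, and then correct for the triangle on which $x+y\ge L$. This yields
$$K(\ell,\ell')=1+\theta-e^{-\ell-\ell'}-\theta(1+\ell)(1+\ell')+\theta\bigl(\chi(w)+w^2/2\bigr).$$
Put $Y=\ell-\lambda$ and $Y'=\ell'-\lambda$. Using $\kappa=\sqrt2\,\theta$ and $1+\lambda=\sqrt2$,
$$(\mathbb Ee^{-\ell})^2\ge\kappa(2\mathbb Ee^{-Y}-1),\qquad\theta(1+\mathbb E\ell)^2=2\theta+2\kappa\,\mathbb EY+\theta(\mathbb EY)^2.$$
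Hence
$$\mathbb EK(\ell,\ell')\le1-\kappa-\theta+\theta\Bigl(\mathbb E\bigl[\chi(w)+w^2/2\bigr]-2\sqrt2\,\mathbb E\chi(Y)-(\mathbb EY)^2\Bigr). \tag{10}$$

**The remainder is nonpositive.** Let $b=\frac12\ln2$, so that $L=2\lambda+b=1.1750\ldots$ and $w=(Y+Y'-b)_+$. For all real $x$ we have $\chi(x)\ge x^2/2-x^3/6$. Since $Y\le\lambda+b<0.77$, it follows that
$$2\sqrt2\,\chi(Y)\ge1.05\,Y^2. \tag{11}$$

The function $x\mapsto\chi(x)+x^2/2-0.51(x+b)^2$ has second derivative $e^{-x}-0.02>0$ on $[0,L]$. It is negative at $0$. It is also negative at $L$, because $\chi(L)+L^2/2<1.175$ and $0.51(L+b)^2>1.180$. By convexity it is negative on all of $[0,L]$.

Thus $\chi(w)+w^2/2\le0.51(Y+Y')^2$ when $w>0$, and the same holds trivially when $w=0$. Taking expectations,
$$\mathbb E\bigl[\chi(w)+w^2/2\bigr]\le1.02\,\mathbb EY^2+1.02(\mathbb EY)^2\le1.04\,\mathbb EY^2+(\mathbb EY)^2.$$
Together with (11), this shows that the last term of (10) is nonpositive. ∎
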